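\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathcal Z}
\newtheorem{proposition}{Proposition}

\title{Point heat sources in whole space that finitely many temperature sensors cannot distinguish: sensor lower bounds and source-count ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a fixed finite set of temperature sensors can identify, or at least count, every finite family of constant point heat sources in $\R^2$ or $\R^3$. Neither is possible for any layout, even from exact temperatures at all times. For any $S$ sensors and any closed ball avoiding them, we construct two disjoint sets of $(S+1)!/2$ unit sources in the ball with identical temperature histories. Identifying every set of $K$ unit sources therefore requires at least $(1-o(1))\log K/\log\log K$ sensors. A known theorem on linear projections shows that this bound is sharp up to a factor $O((\log\log K)^2)$. For every sufficiently large $m$, we also construct $m$ pairwise disjoint sets of at most $m^{CS}$ unit sources with identical histories. The constant $C$ is absolute, and $C=10$ suffices in three dimensions. Hence, for arbitrarily large $N$, some $N$ equal sources cannot be distinguished from at most $N^{1-1/(CS+1)}$ equal sources. No minimum separation between sources is imposed.
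\end{abstract}

\section{Introduction}

A thermal monitoring system usually has few sensors, and they are installed before the heat sources are known. Yang and Deng \cite{YangDeng} study the recovery of the number, locations, and strengths of constant point sources in this situation. They prove that $d+1$ affinely independent sensors identify one source in $\R^d$. They also prove that a discrepancy rule finds the true count when the noiseless data are far enough from every smaller model. The obstacles they analyze, namely weak sources and close pairs, are effects of noise. This leaves open how far the two guarantees extend when the data are exact and the sensors are placed as well as possible.

Jin and Zhou \cite{JinZhou} recently showed that any $dK+1$ sensors in affine general position identify $K$ sources, and that $d+1$ adaptively placed sensors identify any finite number. For $d\geq2$ they also exhibit a special layout of $dK$ sensors that fails. They point out that this does not exclude much smaller layouts that are generic or deliberately designed. Indeed, they prove that two fixed sensors always suffice on the line. For $d\geq2$, the only lower bound valid for all layouts that we have found in the literature is $d+1$.

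Two neighboring theories do not settle the question. In the plane, every finite set of centers has a nonzero compactly supported continuous density with vanishing circular means \cite{AQ}, but such a density is not a finite family of sources. The finite analogues are called cycles in radial basis approximation \cite{II}. In discrete tomography, any $S$ linear projections confuse the even and odd vertices of a projected $S$-dimensional cube, whereas $O(\log K\log\log K)$ generic projections determine $K$ points in fixed dimension \cite{MPS,LS}. Squared distances become affine functions after lifting the sources to a paraboloid, so this upper bound transfers to heat sources. The cube construction does not, because its vertices need not lie on the paraboloid.

In this work, we prove two lower bounds for the whole-space model with $d=2$ or $3$. They hold for every fixed layout of $S$ sensors and every source region with nonempty interior. First, two disjoint sets of $(S+1)!/2$ unit sources have the same histories (Proposition~\ref{prop:perm}). Together with the upper bound of \cite{LS}, this shows that the optimal number of sensors for $K$ unit sources is $(\log K)^{1+o(1)}$. Second, for all large $m$, there are $m$ pairwise disjoint sets of at most $m^{CS}$ unit sources with the same histories (Proposition~\ref{prop:many}). The source count is thus undetermined by a power of itself, even if all strengths are known to share one unknown value.

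The second result is also a statement about distinct distances. For any $S$ prescribed points, with arbitrary real coordinates, it gives arbitrarily large $N$-point sets with at most $N^{1-1/(CS+1)}$ distances to each of them. For three noncollinear points in the plane, Sharir and Solymosi \cite{SS} proved that $\Omega(N^{6/11})$ distances always occur; see \cite{SZ} for an improvement. Our construction shows that no triple admits a lower bound $N^{1-o(1)}$. By contrast, a recent preprint obtains $N^{1-\varepsilon}$ distances from almost every point of a planar set to the rest \cite{Pinned}.

Both constructions start from the identity $|g^{-1}x-b|=|x-gb|$ for a rotation $g$, which turns coincidences of distances into additive relations. The second also uses several established tools. These are nearly invariant sets in the sense of F{\o}lner \cite{Folner}, a pigeonhole count of the kind used in tomography \cite{AL}, and the sunflower method of Erd\H{o}s and S\'ark\"ozy \cite{ES} with the bounds of \cite{ALWZ,BCW}. In the plane, the rotations come from the number fields used in OpenAI's disproof of the unit distance conjecture, as presented in \cite{Remarks}.

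Section~\ref{sec:model} reduces the temperature histories to distance data. Section~\ref{sec:sensors} bounds the number of sensors, and Section~\ref{sec:count} treats the source count. Section~\ref{sec:examples} gives examples for the layouts of \cite{YangDeng}, and Section~\ref{sec:conclusions} discusses the scope of the results.

\section{Thermal responses and distance data}\label{sec:model}

\subsection{Constant sources and temperature histories}

Let $d\in\{2,3\}$ and let $\kappa>0$ be known. A \emph{configuration} is a measure $\mu=\sum_{j=1}^Ka_j\delta_{z_j}$ with strengths $a_j>0$ and distinct locations $z_j\in\Z$. The admissible region $\Z\subset\R^d$ is compact and has nonempty interior. The temperature solves $\partial_tu-\kappa\Delta u=\mu$ in $\R^d$ with zero initial value, and is given by
\begin{equation}\label{eq:response}
 u_\mu(b,t)=\sum_{j=1}^Ka_j\int_0^t(4\pi\kappa s)^{-d/2}
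 \exp\!\left(-\frac{|z_j-b|^2}{4\kappa s}\right)ds.
\end{equation}
A \emph{layout} consists of $S\geq1$ sensors $b_1,\ldots,b_S\in\R^d\setminus\Z$. Two configurations are \emph{equivalent} if their temperatures agree at every sensor for every $t>0$. We identify a finite set $X\subset\Z$ with the configuration of unit sources at its points.

Throughout, $|\cdot|$ is the Euclidean norm, $\#$ denotes cardinality, and $\log$ is the natural logarithm. We choose the origin and constants $\eta,R>0$ so that
\[
 \{z:|z|<\eta\}\subset\Z,\qquad |b_i|\leq R\quad(i=1,\ldots,S).
\]

\subsection{Reduction to distances}

A sensor records the total strength at each distance and nothing else. The following statement is the point-source form of \cite[Theorem~4.1]{JinZhou}.

\begin{proposition}\label{prop:distance}
Two configurations are equivalent if and only if, for each sensor $b_i$, they have the same distance measure $\sum_ja_j\delta_{|z_j-b_i|}$.
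\end{proposition}
\begin{proof}
By \eqref{eq:response}, the distance measure determines the history. Conversely, with $v=1/(4\kappa t)$,
\[
 (4\pi\kappa t)^{d/2}\partial_tu_\mu(b_i,t)=\sum_ja_je^{-v|z_j-b_i|^2}.
\]
Exponentials with distinct rates are linearly independent on $v>0$. The history therefore determines the total strength at each distance.
\end{proof}

\section{Equivalent source sets and the number of sensors}\label{sec:sensors}

\subsection{A permutation construction}

We index the sources by the permutations of $S+1$ symbols, in such a way that each sensor is blind to one transposition.

\begin{proposition}[Two equivalent source sets]\label{prop:perm}
For every layout of $S$ sensors, there are disjoint equivalent sets $X_+,X_-\subset\Z$ with $\#X_+=\#X_-=(S+1)!/2$.
\end{proposition}
\begin{proof}
Choose a plane through the origin and identify it with $\C$. Let $\beta_1,\ldots,\beta_S\in\C$ be distinct points that include the orthogonal projections of all sensors onto this plane. For a source in the plane, the distance to a sensor is determined by the distance to its projection. It is therefore enough to match the distances to each $\beta_i$.

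Let $\omega_0,\ldots,\omega_S$ be complex numbers of modulus one, and let $p\in\C$. For each permutation $\pi$ of $\{0,\ldots,S\}$, define
\begin{equation}\label{eq:perm}
 s_\pi=\sum_{j=1}^S\omega_{\pi(j)}\beta_j,\qquad
 z_\pi=\omega_{\pi(0)}^{-1}(p-s_\pi).
\end{equation}
Multiplying $z_\pi-\beta_i$ by $\omega_{\pi(0)}$ gives
\[
 |z_\pi-\beta_i|
 =\Big|p-(\omega_{\pi(0)}+\omega_{\pi(i)})\beta_i
 -\sum_{1\leq j\leq S,\ j\ne i}\omega_{\pi(j)}\beta_j\Big|.
\]
The right-hand side is unchanged when the values $\pi(0)$ and $\pi(i)$ are exchanged. This exchange is a bijection from even to odd permutations. Hence the two lists $(z_\pi)_{\pi\text{ even}}$ and $(z_\pi)_{\pi\text{ odd}}$ have the same distances to $\beta_i$, with multiplicities.

It remains to make the points $z_\pi$ distinct and admissible. If $\pi\ne\pi'$ and $\pi(0)=\pi'(0)$, then
\[
 s_\pi-s_{\pi'}=\sum_{k\ne\pi(0)}
 \omega_k\big(\beta_{\pi^{-1}(k)}-\beta_{(\pi')^{-1}(k)}\big).
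\]
Some coefficient is nonzero because the $\beta_j$ are distinct. The difference therefore vanishes only on a null set of $(\omega_0,\ldots,\omega_S)$ in the torus. Choose distinct $\omega_k$ outside these finitely many null sets, and so close to $1$ that
\[
 \Big|s_\pi-\sum_j\beta_j\Big|<\eta/2\qquad\text{for all }\pi.
\]
Then $z_\pi\ne z_{\pi'}$ whenever $\pi\ne\pi'$ and $\pi(0)=\pi'(0)$. If $\pi(0)\ne\pi'(0)$, the equation $z_\pi=z_{\pi'}$ holds for exactly one $p$. Choose $p$ different from these finitely many values, with $|p-\sum_j\beta_j|<\eta/2$.

All $(S+1)!$ points are now distinct, and $|z_\pi|=|p-s_\pi|<\eta$. Let $X_+$ and $X_-$ consist of the points with even and odd $\pi$, respectively. They are equivalent by Proposition~\ref{prop:distance}.
\end{proof}

The cancellation is the one that makes a determinant with two equal rows vanish. It uses no symmetry or arithmetic property of the layout, and the number of sources does not depend on the size of $\Z$.

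\subsection{The number of sensors needed for identification}

Let $S_d(K)$ be the smallest size of a layout for which no two different $K$-point subsets of $\Z$ are equivalent.

For the upper bound we use the following result of Lester and S{\o}rensen \cite[Theorem~1.1]{LS}, which builds on \cite{MPS} and on work of Hair and Sahai. Suppose that $k,K\geq2$ and
\begin{equation}\label{eq:LS}
 S\geq(4k-2)\log(2K)\log\big(k\log_2(2K)\big)+k+1.
\end{equation}
Then, for almost every $(v_1,\ldots,v_S)\in(\R^k)^S$, every multiset of $K$ points in $\R^k$ is determined by the $S$ multisets of its inner products with the $v_i$.

\begin{proposition}\label{prop:sensors}
For every $K\geq2$, we have $(S_d(K)+1)!>2K$. As $K\to\infty$,
\begin{equation}\label{eq:sensors}
 (1-o(1))\frac{\log K}{\log\log K}\leq S_d(K)
 \leq(4d+2+o(1))\log K\log\log K.
\end{equation}
\end{proposition}
\begin{proof}
Suppose that $(S+1)!\leq2K$. Add the same $K-(S+1)!/2$ new points to both sets in Proposition~\ref{prop:perm}. This gives two different equivalent $K$-point sets, which proves the first assertion. The lower bound in \eqref{eq:sensors} follows because $(S+1)!\leq(S+1)^S$.

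For the upper bound, put $k=d+1$ and write
\[
 |z-b|^2-|b|^2=(z,|z|^2)\cdot(-2b,1).
\]
By Proposition~\ref{prop:distance}, the histories determine the multiset of inner products of the lifted sources with each $v_i=(-2b_i,1)$. The exceptional null set in the cited theorem is invariant under separate nonzero rescalings of the $v_i$. By Fubini's theorem, almost every $(b_1,\ldots,b_S)$ avoids it. In particular, some layout outside $\Z$ works whenever \eqref{eq:LS} holds.
\end{proof}

The lower bound applies all the more when the strengths are unknown or only finitely many times are sampled. The upper bound is stated only for unit strengths and complete histories.

\section{Source-count ambiguity}\label{sec:count}

Proposition~\ref{prop:perm} already leaves the count uncertain by a factor of two: unit sources on $X_+\cup X_-$ are equivalent to sources of strength two on $X_+$. This section raises that factor to a power of the count. We first show that a large set with few distances to the sensors contains many disjoint equivalent subsets. We then build such a set from rotations that have few distinct sums.

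\subsection{From few distances to many equivalent sets}

A \emph{sunflower with $m$ petals} is a family of $m$ distinct sets whose pairwise intersections all coincide. Bell, Chueluecha, and Warnke \cite{BCW}, refining \cite{ALWZ}, proved that there is an absolute constant $C_*\geq4$ with the following property. For $m,n\geq2$, every family of at least $(C_*m\log n)^n$ distinct $n$-element sets contains a sunflower with $m$ petals.

\begin{proposition}\label{prop:sunflower}
Let $m,n\geq2$ be integers. Suppose that a finite set $\Omega\subset\Z$ has at most $n$ distinct distances to each sensor, and that
\begin{equation}\label{eq:ratio}
 \frac{\#\Omega}{n}\geq4^SC_*m\log n.
\end{equation}
Then $\Omega$ contains at least $m^n$ mutually equivalent $n$-point sets. It also contains $m$ pairwise disjoint equivalent sets of a common size $K$, with $1\leq K\leq n$.
\end{proposition}
\begin{proof}
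There are at least $(\#\Omega/n)^n$ subsets of size $n$. At one sensor, such a subset produces a multiset of $n$ distances drawn from at most $n$ values. There are at most $\binom{2n-1}{n}\leq4^n$ such multisets. By Proposition~\ref{prop:distance}, some equivalence class contains at least
\[
 \left(\frac{\#\Omega}{4^Sn}\right)^n\geq(C_*m\log n)^n\geq m^n
\]
of the subsets. This class contains a sunflower with $m$ petals. Removing the common intersection from its members leaves pairwise disjoint nonempty sets of equal size. They are still equivalent, since the same temperatures have been subtracted from each.
\end{proof}

\subsection{Source sets generated by rotations}

For a finite set $U$ of orthogonal $d\times d$ matrices, let $U^{[\ell]}$ be the set of all sums of at most $\ell$ elements of $U$. Repetition is allowed, and $U^{[0]}=\{0\}$.

\begin{proposition}\label{prop:few}
Let $U$ be a nonempty finite set of orthogonal matrices, and let $\rho,D\geq1$ satisfy
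\begin{equation}\label{eq:growth}
 \#U^{[\ell]}\leq(1+D\ell)^\rho\qquad(\ell=0,1,2,\ldots).
\end{equation}
Put $\Lambda=(1+4RS\log(2D)/\eta)^d$. There are an integer $n\geq2$ and a finite set $\Omega\subset\Z$, with at most $n$ distinct distances to each sensor, such that
\begin{equation}\label{eq:few}
 n\leq e^{10\rho}(2D)^{20\rho S/19},\qquad
 \frac{\#\Omega}{n}\geq\frac{\#U}{e^{10\rho}\Lambda}.
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1: find a nearly invariant set.}
For a vector $\boldsymbol\ell=(\ell_1,\ldots,\ell_S)$ of nonnegative integers, put $L=\sum_i\ell_i$ and
\[
 A(\boldsymbol\ell)=\Big\{-\sum_{i=1}^SM_ib_i:\ M_i\in U^{[\ell_i]}\Big\}.
\]
Since $1+D\ell\leq2D(1+\ell/2)\leq2De^{\ell/2}$, condition \eqref{eq:growth} gives
\begin{equation}\label{eq:size}
 \log\#A(\boldsymbol\ell)\leq\rho S\log(2D)+\rho L/2.
\end{equation}
The function $\log\#A(\boldsymbol\ell)-10\rho L$ thus tends to $-\infty$ as $L\to\infty$, and it equals zero at $\boldsymbol\ell=0$. Fix a maximizer $\boldsymbol\ell$ and write $A=A(\boldsymbol\ell)$. Then $10\rho L\leq\log\#A$, and \eqref{eq:size} yields
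\begin{equation}\label{eq:Abounds}
 \log\#A\leq\tfrac{20}{19}\rho S\log(2D),\qquad L\leq S\log(2D).
\end{equation}

Let $\boldsymbol e_i$ be the $i$th coordinate vector. The set $A_i=\{x-gb_i:x\in A,\ g\in U\}$ is contained in $A(\boldsymbol\ell+\boldsymbol e_i)$. By maximality,
\begin{equation}\label{eq:labels}
 \#A_i\leq n:=\lfloor e^{10\rho}\#A\rfloor\qquad(i=1,\ldots,S).
\end{equation}
We have $n\geq2$, and \eqref{eq:Abounds} gives the first inequality in \eqref{eq:few}.

\emph{Step 2: move part of the set into the source region.}
The set $A$ lies in a closed ball of radius $RL\leq RS\log(2D)$. That ball is covered by at most $\Lambda$ closed balls of radius $\eta/2$. One of them, with center $x_0$, contains a subset $A'\subset A$ with $\#A'\geq\#A/\Lambda$.

Choose $p\in\R^d$ with $|p+x_0|<\eta/2$ so that, for all $x,x'\in A'$ and $g,g'\in U$,
\[
 |p+x|\ne|p+x'|\ \text{ if }x\ne x',\qquad
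 g^{-1}(p+x)\ne(g')^{-1}(p+x)\ \text{ if }g\ne g'.
\]
This is possible because each of these finitely many conditions excludes a proper affine subspace. Define
\[
 \Omega=\{g^{-1}(p+x):g\in U,\ x\in A'\}.
\]
The listed points are distinct and have norm less than $\eta$. Hence $\Omega\subset\Z$ and $\#\Omega\geq\#U\,\#A/\Lambda$, which gives the second inequality in \eqref{eq:few}.

\emph{Step 3: count the distances.}
By orthogonality,
\[
 |g^{-1}(p+x)-b_i|=|p+(x-gb_i)|.
\]
The right-hand side depends only on an element of $A_i$. By \eqref{eq:labels}, it takes at most $n$ values.
\end{proof}

Condition \eqref{eq:growth} involves only the rotations. The sensor coordinates may therefore be arbitrary, and even algebraically independent.

\subsection{Rotations with few sums}

In three dimensions, rational rotations suffice. In the plane, we use two facts from \cite[Section~2]{Remarks}. Here $\mathcal O_F$ and $h(F)$ denote the ring of integers and the class number of a number field $F\subset\C$.
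\begin{enumerate}[label=(\alph*),leftmargin=*]
\item There is an infinite totally real Galois extension of $\mathbb Q$, with pro-$2$ Galois group, that has the following property. If $E$ is a subfield of finite degree $f\geq2$, then $101$ splits completely in $F=E(\sqrt{-1})$, and $h(F)\leq510510^{2f}$. This is established in the proof of Theorem~1.1 there, using the Golod--Shafarevich theorem.
\item For such a field $F$ and any integer $k\geq1$, the set $101^{-2k}\mathcal O_F$ contains at least $(k+1)^f/h(F)$ numbers of modulus one. This is Lemma~2.2 there, applied to the $f$ conjugate pairs of primes above $101$.
\end{enumerate}

\begin{proposition}\label{prop:rotations}
Condition \eqref{eq:growth} holds for a finite set $U$ of rotations in each of the following cases.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For $d=3$ and every odd $q\geq1$, with $\#U\geq4q$, $\rho=9$, and $D=2q$.
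\item For $d=2$ and every power of two $f\geq2$, with $\#U\geq e^{21f}$, $\rho=2f$, and $D=D_0$, where $D_0$ is an absolute constant.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) By Jacobi's four-square theorem, at least $8q$ quaternions $w$ with integer coordinates satisfy $w\overline w=q$. Each defines a rotation $x\mapsto wx\overline w/q$ of the purely imaginary quaternions. Two of them define the same rotation only if they agree up to sign, so there are at least $4q$ rotations. A sum of at most $\ell$ of their matrices has its nine entries in $q^{-1}\mathbb Z\cap[-\ell,\ell]$. There are at most $(1+2q\ell)^9$ such matrices.

(ii) An infinite pro-$2$ group has arbitrarily large finite $2$-group quotients, and hence an open subgroup of index $f$. The extension in (a) therefore has a subfield $E$ of degree $f$. Let $F=E(\sqrt{-1})$, $k=\lceil e^{21}\cdot510510^2\rceil$, and $Q=101^{2k}$. Let $U$ be the set of numbers of modulus one in $Q^{-1}\mathcal O_F$, acting on $\C$ by multiplication. By (a) and (b), $\#U\geq e^{21f}$.

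Since $E$ is totally real, complex conjugation commutes with every embedding of $F$. The elements of $U$ thus have modulus one in every embedding. Map $F$ into $\C^f$ using one embedding from each conjugate pair. Then $QU^{[\ell]}$ is a subset of $\mathcal O_F$ whose image lies in the closed polydisc of radius $Q\ell$.

A nonzero algebraic integer has field norm at least one in absolute value. Two different elements of $\mathcal O_F$ therefore differ by at least one in some coordinate, and the open polydiscs of radius $1/2$ around them are disjoint. Comparing volumes gives $\#U^{[\ell]}\leq(1+2Q\ell)^{2f}$. In particular, $U$ is finite, and we may take $D_0=2Q$.
\end{proof}

\begin{proposition}[Many disjoint equivalent source sets]\label{prop:many}
There are absolute constants $C_2$ and $C_3$, with $C_3=10$, for which the following holds. Given a layout of $S$ sensors in $\R^d$, let the integer $m$ be sufficiently large in terms of $S$ and $R/\eta$. Then there are integers $1\leq K\leq n\leq m^{C_dS}$ such that $\Z$ contains
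\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $m$ pairwise disjoint equivalent $K$-point sets $X_1,\ldots,X_m$;
\item at least $m^n$ mutually equivalent $n$-point sets.
\end{enumerate}
\end{proposition}
\begin{proof}
We apply Proposition~\ref{prop:few} to the rotations in Proposition~\ref{prop:rotations} and verify \eqref{eq:ratio}. Proposition~\ref{prop:sunflower} then gives both assertions. The constant $c$ and the implied constants below depend only on $S$ and $R/\eta$.

For $d=3$, let $q$ be the smallest odd integer with $q\geq m(\log m)^5$. Then $\Lambda=O((\log m)^3)$, and \eqref{eq:few} gives
\[
 n\leq e^{90}(4q)^{180S/19},\qquad
 \frac{\#\Omega}{n}\geq\frac{4q}{e^{90}\Lambda}\geq c\,m(\log m)^2
\]
with $c>0$. Since $180/19<10$, we have $n\leq m^{10S}$ for large $m$. The right-hand side of \eqref{eq:ratio} is then $O(m\log m)$, so \eqref{eq:ratio} holds for large $m$.

For $d=2$, let $f$ be the power of two with $2\log m\leq f<4\log m$. Now $\Lambda$ does not depend on $m$. With $C_2=80+12\log(2D_0)$, the bounds \eqref{eq:few} give
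\[
 \log n\leq20f+3fS\log(2D_0)\leq C_2S\log m,\qquad
 \frac{\#\Omega}{n}\geq\frac{e^f}{\Lambda}\geq\frac{m^2}{\Lambda}.
\]
Again \eqref{eq:ratio} holds for large $m$.
\end{proof}

\subsection{Consequences for source-count selection}

Consider the observation model of \cite{YangDeng}. The data are $y=f_*+e$, where $f_*\in\R^M$ lists the true temperatures at finitely many sensor--time pairs and $e\sim\mathcal N(0,\sigma^2I_M)$. Let $\mathcal R_k(y)$ be the distance from $y$ to the noiseless data of configurations with at most $k$ sources, each of strength at most $a_{\max}$. With global fitting, the discrepancy rule returns the smallest $k$ with $\mathcal R_k(y)\leq\epsilon$. The radius $\epsilon$ is fixed by $\mathbb P(|e|\leq\epsilon)=1-\alpha$. The guarantee in \cite[Proposition~2]{YangDeng} requires a positive gap $\mathcal R_{K_*-1}(f_*)$, where $K_*$ is the true count.

\begin{proposition}\label{prop:count}
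Fix a layout of $S$ sensors and put $\gamma=1/(C_dS+1)$. For arbitrarily large $N$, a configuration of $N$ equal sources is equivalent to a configuration of $K\leq N^{1-\gamma}$ equal sources, with all strengths at most $a_{\max}$. For all sampling times and every $\sigma>0$, the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If the $N$-source configuration is the true one, then $\mathcal R_{N-1}(f_*)=0$. The discrepancy rule with global fitting returns at most $N^{1-\gamma}$ with probability at least $1-\alpha$.
\item For every estimator of the count, there is one of the two configurations at which it errs by a factor of at least $N^{\gamma/2}$ with probability at least $1/2$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $X_1,\ldots,X_m$ from Proposition~\ref{prop:many} and set $N=mK\geq m$. By linearity, sources of strength $a_{\max}/m$ on $X_1\cup\cdots\cup X_m$ are equivalent to sources of strength $a_{\max}$ on $X_1$. Since $N\leq m^{C_dS+1}$, we have $m\geq N^\gamma$ and $K\leq N^{1-\gamma}$.

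The smaller configuration reproduces $f_*$ exactly. Hence $\mathcal R_K(f_*)=0$ and $\mathcal R_K(y)\leq|e|$, which proves (i).

An estimator $\widehat K$ has the same distribution under both configurations. One of the events $\widehat K\geq K\sqrt m$ and $\widehat K<K\sqrt m=N/\sqrt m$ has probability at least $1/2$. The first overestimates $K$, and the second underestimates $N$, by a factor of at least $\sqrt m\geq N^{\gamma/2}$.
\end{proof}

The $N$ points in this proof have at most $K\leq N^{1-\gamma}$ distinct distances to each sensor, as announced in the introduction. The next statement shows that, for a nondegenerate layout, the loss in the count is never more than polynomial. It also determines the worst-case number of equivalent sets up to a layout-dependent constant in the exponent, along a subsequence.

\begin{proposition}\label{prop:limits}
Suppose that the layout contains $d$ affinely independent sensors. A configuration equivalent to one with $K$ sources then has at most $2K^d$ sources. Moreover, the largest number $\mathcal L(K)$ of mutually equivalent $K$-point subsets of $\Z$ satisfies
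\[
 \frac1{C_dS}\leq\limsup_{K\to\infty}\frac{\log\mathcal L(K)}{K\log K}\leq d.
\]
\end{proposition}
\begin{proof}
The distances to $d$ affinely independent sensors determine a point up to reflection in their affine hull. A $K$-source configuration has at most $K$ distances to each sensor. By Proposition~\ref{prop:distance} and positivity of the strengths, all equivalent configurations are supported in one set of at most $2K^d$ points. This proves the first assertion and gives $\mathcal L(K)\leq(2K^d)^K$.

Proposition~\ref{prop:many}(ii) gives $\mathcal L(n)\geq m^n\geq n^{n/(C_dS)}$. Comparison with the upper bound shows that $m\leq2n^d$, so $n\to\infty$ as $m\to\infty$.
\end{proof}

\section{Examples}\label{sec:examples}

The general constructions use many sources because they must work for every layout. The layouts of \cite{YangDeng}, with $\Z=[-0.7,0.7]^d$, fail much sooner in the whole-space model. Examples~1 and~2 apply the reflection argument of \cite{AQ,JinZhou} to them. All the equivalences below are exact.

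\subsection{Example 1: three sensors in the plane}

The sensors are $b_1=(0,1)$, $b_2=(1,-1)/\sqrt2$, and $b_3=(-1,-1)/\sqrt2$. Put
\[
 o=\big(\tfrac12,\tfrac{1-\sqrt2}2\big),\qquad
 v=\big(\sin\tfrac\pi8,-\cos\tfrac\pi8\big),\qquad
 w=\big(\cos\tfrac\pi8,\sin\tfrac\pi8\big).
\]
The line $o+\R v$ contains $b_1$ and $b_2$, and the perpendicular line $o+\R w$ contains $b_3$. Reflection in either line exchanges the pairs $\{o\pm0.12(v+w)\}$ and $\{o\pm0.12(v-w)\}$. These two pairs lie in $\Z$ and are equivalent.

\subsection{Example 2: four sensors in the plane}

Add $b_4=(0,-1)$. Each sensor now lies on a line through the origin whose angle is a multiple of $\pi/4$. Let $z_k=\frac12\exp(\sqrt{-1}\,(2k+1)\pi/8)$, with $k$ taken modulo $8$. Reflection in the line at angle $j\pi/4$ sends $z_k$ to $z_{2j-k-1}$ and so reverses the parity of $k$. The four points with even $k$ are therefore equivalent to the four with odd $k$. Both squares lie within radius $0.6$ and have separation above $0.3$, as required in the separated-source tests of \cite{YangDeng}.

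\subsection{Example 3: the tetrahedral layout}

The four sensors have the form $\lambda(\pm1,\pm1,\pm1)$ with $\lambda=1.4/\sqrt3$. Let $X_j$ consist of the two points at distance $0.4$ from the origin on the $j$th coordinate axis. For every sensor and every $j$, the squared distances to $X_j$ are $3\lambda^2+0.16\pm0.8\lambda$. Thus $X_1$, $X_2$, and $X_3$ are equivalent. Six well-separated unit sources have the same histories as two sources of strength three.

\subsection{Example 4: lattice layouts in three dimensions}

Suppose that the sensors lie in $\lambda\mathbb Z^3$ for some $\lambda>0$, as in Example~3. For a large integer $q$, the set $\Omega=\Z\cap(\lambda/q)\mathbb Z^3$ has order $q^3$ points. Its squared distances to the sensors are bounded multiples of $(\lambda/q)^2$, so they take $O(q^2)$ values. Proposition~\ref{prop:sunflower} applies with $q$ a large multiple of $m\log m$ and gives $K=O((m\log m)^2)$. For such a layout, $N^{1-\gamma}$ in Proposition~\ref{prop:count} can be replaced by $N^{2/3+o(1)}$, whatever the fixed number of sensors.

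\section{Discussion and conclusions}\label{sec:conclusions}

In the whole-space model, no fixed finite layout identifies all finite source configurations, and none determines the source count to within a constant factor. More sampling times, lower noise, and better optimization remove neither obstruction. A guarantee for all configurations needs a further ingredient, such as a bound on the count or the adaptive sensor placement of \cite{JinZhou}.

The constructions use only the fact that the response depends on the source--sensor distance. They therefore apply to sources with a common radial profile or a common time profile. They also apply to a half-space with a homogeneous Dirichlet or Neumann condition, with $2S$ in place of $S$, by including the mirror images of the sensors. We make no claim for bounded plates.

The results are worst-case statements. For layouts containing $d+1$ affinely independent sensors, the ambiguous locations form a null set \cite[Theorem~2.5]{JinZhou}. The general constructions also give no control of source separation.

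Two quantitative questions remain open. The bounds in \eqref{eq:sensors} differ by a factor of order $(\log\log K)^2$. In addition, we have not shown that the exponent $\gamma$ must decay like $1/S$ for the best layouts, and the planar constant $C_2$ obtained here is very large.

\begingroup
\small
\begin{thebibliography}{99}

\bibitem{YangDeng}
X.~Yang and Z.~Deng.
Reconstructing constant point heat sources from few temperature sensors: sparse selection and spatial resolution.
arXiv:2610.21301, 2026.

\bibitem{JinZhou}
B.~Jin and Z.~Zhou.
On the unique identification of finitely many radial heat sources.
arXiv:2611.30686, 2026.

\bibitem{AQ}
M.~L. Agranovsky and E.~T. Quinto.
Injectivity sets for the Radon transform over circles and complete systems of radial functions.
\emph{J. Funct. Anal.}, 139:383--414, 1996.

\bibitem{II}
A.~Ismayilova and M.~Ismayilov.
On the universal approximation property of radial basis function neural networks.
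arXiv:2304.02220, 2023.

\bibitem{MPS}
J.~Matou\v{s}ek, A.~P\v{r}\'{\i}v\v{e}tiv\'y, and P.~\v{S}kovro\v{n}.
How many points can be reconstructed from $k$ projections?
\emph{SIAM J. Discrete Math.}, 22:1605--1623, 2008.

\bibitem{LS}
C.~G. Lester and R.~H. S{\o}rensen.
How many sorted projections determine any $n$ points in $\R^k$?
arXiv:2611.06470, 2026.

\bibitem{SS}
M.~Sharir and J.~Solymosi.
Distinct distances from three points.
\emph{Combin. Probab. Comput.}, 25:623--632, 2016.

\bibitem{SZ}
J.~Solymosi and J.~Zahl.
Improved Elekes--Szab\'o type estimates using proximity.
\emph{J. Combin. Theory Ser. A}, 201:105813, 2024.

\bibitem{Pinned}
OpenAI.
The weak pinned planar distance theorem.
Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem{Folner}
E.~F{\o}lner.
On groups with full Banach mean value.
\emph{Math. Scand.}, 3:243--254, 1955.

\bibitem{AL}
A.~Alpers and D.~G. Larman.
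The smallest sets of points not determined by their X-rays.
\emph{Bull. Lond. Math. Soc.}, 47:171--176, 2015.

\bibitem{ES}
P.~Erd\H{o}s and A.~S\'ark\"ozy.
Arithmetic progressions in subset sums.
\emph{Discrete Math.}, 102:249--264, 1992.

\bibitem{ALWZ}
R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang.
Improved bounds for the sunflower lemma.
\emph{Ann. of Math.}, 194:795--815, 2021.

\bibitem{BCW}
T.~Bell, S.~Chueluecha, and L.~Warnke.
Note on sunflowers.
\emph{Discrete Math.}, 344:112367, 2021.

\bibitem{Remarks}
N.~Alon, T.~F. Bloom, W.~T. Gowers, D.~Litt, W.~Sawin, A.~Shankar, J.~Tsimerman, V.~Wang, and M.~Matchett Wood.
Remarks on the disproof of the unit distance conjecture.
arXiv:2605.20695, 2026.

\end{thebibliography}
\endgroup
\end{document}
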